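# The Number of Breakpoints in Dynamic Pricing with Reference Price Effect

Claude

*Autonomous unpublished manuscript*

We determine how many quadratic pieces the value function can have in the $T$-period pricing model of Chen, Hu and Hu (2017), with time-varying demand and any fixed memory factor in $(0,1)$. For loss-averse consumers the worst case is $T^{(1/2+o(1))\log_2T}$, and our upper and lower bounds agree up to a factor polynomial in $T$. This holds for both the forward and the backward value function. For the forward function, the worst case is $\Theta(T)$ with loss-neutral consumers and $2^{\Theta(T)}$ with gain-seeking consumers. Under the technical condition that Chen, Hu and Hu impose in the loss-averse case, we improve their $O(T^2)$ bound for the forward function to a tight $O(T)$. Yet some instances satisfying that condition have a backward value function and an optimal pricing policy with quasi-polynomially many pieces.

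*Key words:* dynamic pricing, reference price effects, dynamic programming, piecewise quadratic functions, parametric complexity

## 1. Introduction

A firm that sells to returning customers affects future demand with every price it posts. Reference price models describe this by letting consumers compare the current price with a weighted average of past prices, and react differently to a discount and to a surcharge. A single number summarizes the past, so dynamic programming is the natural way to find optimal prices. With piecewise linear demand the value functions are piecewise quadratic, and the cost of computing them exactly depends on their number of pieces.

Chen, Hu and Hu (2017), henceforth CHH, built an exact algorithm on this observation. For loss-averse consumers, and under a technical condition on the price sensitivities, they proved that the forward value function has $O(T^2)$ breakpoints. Their experiments show linear growth for a retailer that satisfies the condition. For a retailer that violates it, they report quadratic growth. One might conclude that the condition is only a convenience, and that the value functions always have polynomial size.

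In this paper, we ask for the true worst-case growth. For the forward value function and any fixed memory factor in $(0,1)$, the answer is as follows.

| Consumers | Worst-case number of breakpoints |
|---|---|
| Loss-neutral | $\Theta(T)$ |
| Loss-averse, under the condition of CHH | $\Theta(T)$ |
| Loss-averse, in general | $T^{(1/2+o(1))\log_2T}$ |
| Gain-seeking | $2^{\Theta(T)}$ |

The third row is our main result. Any amount of loss aversion permits superpolynomial growth, but no amount permits exponential growth. The constant $1/2$ does not depend on the consumers. We also find that the direction of the recursion matters. On some instances satisfying the condition of CHH, their forward recursion has linear size while the usual backward recursion attains the quasi-polynomial worst case.

Most work on this model concerns the shape of optimal price paths (Kopalle et al. 1996, Popescu and Wu 2007, Hu et al. 2016). To our knowledge, the bound of CHH is the only earlier worst-case bound on its number of breakpoints. Among neighboring problems, Del Pia and Khajavirad (2026) obtain linearly many pieces for box-constrained quadratic programs on forests. Their pairwise terms have no kinks or constraints. Kuric et al. (2024) allow piecewise quadratic functions of differences on trees, with a quadratic time bound in the convex case and an exponential one otherwise. General one-parameter quadratic programs can have exponentially many pieces (Gärtner et al. 2012).

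Growth of order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths (Gusfield 1980, Carstensen 1983) and time-dependent shortest paths (Foschini et al. 2014). Our upper bound borrows Gusfield's idea of cutting paths in half. His argument enumerates the midpoints, of which we have a continuum, so we use the order of optimal paths instead. Our lower bound is recursive, like Carstensen's, but it works by conjugating piecewise linear maps of the plane.

Section 2 presents the model. Section 3 treats loss-averse consumers, Section 4 treats the other two classes, and Section 5 concludes. Proofs are in the appendix.

## 2. Model

Fix a memory factor $\alpha\in(0,1)$ and coefficients $\eta^+,\eta^-\ge0$. Write $\beta=1-\alpha$ and $\kappa=\eta^--\eta^+$. Consumers are *loss-averse*, *loss-neutral* or *gain-seeking* according as $\kappa$ is positive, zero or negative.

An instance consists of a horizon $T$, an initial reference price $r_1>0$, and real numbers $a_t,b_t\ge0$ and $0\le L_t\le U_t$. The firm chooses prices $p_t\in[L_t,U_t]$, and the reference price evolves as $r_{t+1}=\alpha r_t+\beta p_t$. The profit in period $t$ is $\pi_t(r_t,p_t)$, where
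$$\pi_t(r,p)=p\big(b_t-a_tp+\eta(r-p)\big),\qquad \eta(z)=\eta^+\max\{z,0\}+\eta^-\min\{z,0\}.$$

The *forward value function* $G(q)$ is the largest total profit subject to $r_{T+1}=q$. It is defined on the interval of attainable $q$, and is the function $G_{T+1}$ of CHH. The *backward value function* $V(r)$, for $r>0$, is the largest total profit when $r_1=r$ and $r_{T+1}$ is free.

A *breakpoint* of a function $f$ is an interior point of its domain with no neighborhood on which $f$ is a polynomial of degree at most two. Let $n(f)$ be the number of breakpoints. Let $N_G(T)$ and $N_V(T)$ be the suprema of $n(G)$ and $n(V)$ over instances with horizon $T$. Logarithms are to base 2, and implied constants may depend on $\alpha,\eta^+,\eta^-$.

The technical condition of CHH (their Assumption 4) is the following. We impose it only where stated.

**Assumption 1.** $\kappa\le 2a_t-2\alpha a_{t+1}$ *for* $1\le t\le T-1$.

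The next lemma lets us perturb an instance when counting breakpoints.

**Lemma 1.** *If $f_k\to f$ pointwise on an interval and $n(f_k)\le N$ for all $k$, then $n(f)\le N$.*

## 3. Loss-averse Consumers

Throughout this section $\kappa>0$. Our main result is the following.

**Proposition 1.** *For every $\alpha\in(0,1)$ and $\eta^->\eta^+\ge0$, both $\log N_G(T)$ and $\log N_V(T)$ equal*
$$\frac12\Big(\log\frac{T}{\log T}\Big)^2+O(\log T).\tag{1}$$

Up to polynomial factors, this is the growth rate of the number of partitions of $T$ into powers of two (de Bruijn 1948).

We first write the optimality conditions as a dynamical system in the plane. We then prove the upper and lower bounds, and finally return to Assumption 1.

### 3.1. Optimality Conditions

Fix a period and omit its index. A *transition* from a state $z=(r,w)$ to a state $z'=(r',w')$, with $r,r'>0$, is a solution of
$$r'=\alpha r+\beta p,\qquad w=\alpha w'+\beta ep,\qquad w'=2(a+e)p-er-b+\nu.\tag{2}$$
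Here $e=\eta^+$ if $p<r$, $e=\eta^-$ if $p>r$, and $e\in[\eta^+,\eta^-]$ if $p=r$. The price lies in $[L,U]$. The multiplier $\nu$ can be positive only if $p=U$, and negative only if $p=L$. Eliminating one state or the other gives
$$w+\alpha b=2\alpha ap+e\big((1+\alpha)p-\alpha r\big)+\alpha\nu,\tag{3}$$
$$w'+b=2ap+e\big((1+\alpha)p-r'\big)/\alpha+\nu.\tag{4}$$
An *orbit* is a sequence of states linked by transitions in consecutive periods.

**Lemma 2.** *(a) Suppose an orbit over periods $1,\dots,T$ has positive prices and satisfies $b_t+\alpha^{T-t}w_{T+1}>0$ for all $t$. With $r_1$ and $w_{T+1}$ held fixed, its prices are the unique feasible maximizer of $\sum_t\pi_t+w_{T+1}r_{T+1}/\beta$.*

*(b) Along a piecewise affine path of orbits, $\beta\,d\sum_t\pi_t=w_1\,dr_1-w_{T+1}\,dr_{T+1}$.*

Part (a) uses the classical fact that a quadratic with nonnegative linear and cross coefficients is concave in the squares of its nonnegative variables (see Kim and Kojima 2003).

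### 3.2. The Upper Bound

By Lemma 1 we may assume $a_t>0$, and we may restrict $V$ to a compact subinterval of $(0,\infty)$. We replace the price bounds by penalties $\rho_t(p)=M_t\operatorname{dist}(p,[L_t,U_t])^2$. For $G$, we also let the initial reference price take any value $r$ at cost $M_0(r-r_1)^2$. All reference prices are confined to a compact interval in $(0,\infty)$ that contains their feasible values in its interior. Accordingly, transitions in this subsection have unrestricted $p$ and $\nu=\rho_t'(p)$.

The *type* of a transition records the sign of $p-r$ and whether $p$ lies below, in or above $[L,U]$. There are at most nine types. The *itinerary* of an orbit is its sequence of types.

A family of orbits over the same periods is *ordered* if any two of its reference price paths are comparable coordinatewise. It is *anchored* at one end if its states at that end lie on one nonvertical line in the $(r,w)$ plane.

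**Lemma 3.** *(a) Either state of a transition determines the transition, and does so continuously. The signs of twelve affine functions of that state determine the type. The pairs $(z,z')$ of a given type form a convex set.*

*(b) In an ordered anchored family, the orbits with a given itinerary are consecutive. Their convex hull is a segment of orbits with that itinerary.*

*(c) When all $M_t$ are large, one can choose an optimal orbit for each argument of the penalized value function so that the chosen family is ordered and anchored. The function has fewer breakpoints than the family has itineraries. It converges pointwise to $G$, respectively $V$, as $\min_tM_t\to\infty$.*

Let $C(n)$ be the largest number of itineraries in an ordered family over at most $n$ periods that is anchored at one end.

**Lemma 4.** *$C(n+1)\le C(n)+192\,C(\lceil n/2\rceil)$. Consequently $\log C(T)$ is bounded above by (1).*

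The reason is that an itinerary splits in the next period only when its segment meets a line on which the type changes. The orbits at which this happens are anchored at both ends, so their two halves can be counted separately. Lemmas 1, 3 and 4 give the upper bounds in Proposition 1.

### 3.3. The Lower Bound

We begin with a problem in plane geometry. The *bend* of size $s$ along the line $y=cx+d$ is the map
$$B_{c,d,s}(x,y)=(x,y)+s\max\{y-cx-d,0\}\,(1,c).$$
It fixes one side of the line and shears the other. Its inverse is $B_{c,d,-s}$.

**Lemma 5.** *Let $h\ge1$ be an integer and let $n_h=(h+3)2^h-3$. For every $\varepsilon>0$ there are $n_h$ bends with $|c|,|d|,|s|\le\varepsilon$ whose composition maps $[-\varepsilon,\varepsilon]\times\{0\}$ onto a polygonal arc with at least $2^{h(h+1)/2}$ maximal straight segments.*

The construction applies a map, adds a small zigzag, and then undoes the map. This roughly doubles the number of bends, but it multiplies the number of oscillations by the length of the zigzag.

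Dynamic programming cannot literally undo earlier periods. However, it suffices to undo them up to an affine change of coordinates. We show that a block of boundedly many periods reproduces any small bend, of either sign, up to such a change.

**Proposition 2.** *There is a constant $c_0=c_0(\alpha,\eta^+,\eta^-)$ such that, for all integers $h\ge1$ and $T\ge c_0h2^h$, some instance has $n(G)\ge2^{h(h+1)/2}-1$. Its price bounds are time-invariant, and demand is positive along every feasible price path.*

**Proposition 3.** *For all integers $h\ge1$ and $T\ge27h2^h$, some instance has $n(V)\ge2^{h(h+1)/2}-1$. On an interval of initial reference prices, its optimal first-period price is unique and has at least $2^{h(h+1)/2}$ linear pieces. For $(\alpha,\eta^+,\eta^-)=(4/5,7,8)$, the instance satisfies Assumption 1.*

Taking $h=\log(T/\log T)-O(1)$ gives the lower bounds in Proposition 1.

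### 3.4. The Role of Assumption 1

**Proposition 4.** *Under Assumption 1, $n(G)\le8T$. If in addition the price bounds are time-invariant and $L<r_1<U$, then $n(G)\le4T$. Some instances of the latter kind have $n(G)\ge T-1$.*

For comparison, the counts in Table 3 of CHH for the retailer satisfying Assumption 1 are exactly $4T-3$.

Propositions 3 and 4 together show that the two recursions can differ superpolynomially in size on a single instance. Assumption 1 keeps the forward curve of states steep enough that each period changes type boundedly often along it. It does not prevent the backward curve from running along a line where a price bound becomes active.

## 4. The Loss-neutral and Gain-seeking Cases

The other two classes of consumers lie on either side of Proposition 1.

**Proposition 5.** *Let $\alpha\in(0,1)$.*

*(a) If $\eta^+=\eta^-$, then $T-1\le N_G(T)\le2T$.*

*(b) If $\eta^+>\eta^-$, then $2^{\lfloor(T-1)/2\rfloor}\le N_G(T)\le2^{O(T)}$.*

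With gain-seeking consumers, optimal paths need not be ordered. Two extra periods can then produce two complete copies of the preceding value function.

## 5. Conclusion

For every memory factor in $(0,1)$, the worst-case size of the forward value function is linear, quasi-polynomial or exponential, according as consumers are loss-neutral, loss-averse or gain-seeking. In particular, no algorithm that lists the pieces of $G$ or $V$ can handle all loss-averse instances in a number of steps polynomial in $T$.

Our lower bounds concern explicit value functions and policies. They do not show that a single optimal price path is hard to compute. They also use finely tuned, time-varying demand. We leave open the worst case for stationary loss-averse demand when Assumption 1 fails.

## Appendix

### Proof of Lemma 1

Pass to a subsequence along which the breakpoints converge in the extended real line. On any compact interval in the interior of the domain that avoids the at most $N$ limits, $f_k$ is eventually quadratic. A pointwise limit of quadratics is quadratic. ∎

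### Proof of Lemma 2

(a) Fix the multipliers $e_t$ of the orbit. Since $\eta(z)\le e_tz$ for all $z$, the objective is at most
$$Q(p)=\sum_tp_t\big(b_t-a_tp_t+e_t(r_t-p_t)\big)+w_{T+1}r_{T+1}/\beta,$$
with equality at the orbit. By (2),
$$w_{t+1}=\beta\sum_{s>t}\alpha^{s-t-1}e_sp_s+\alpha^{T-t}w_{T+1},$$
and hence $\partial Q/\partial p_t=\nu_t$ at the orbit. So the orbit satisfies the first-order conditions for maximizing $Q$ over the price box.

As a polynomial in the prices, $Q$ has positive linear coefficients and nonnegative cross coefficients. In the variables $v_t=p_t^2$ it is therefore strictly concave, because $\sqrt{v_t}$ is strictly concave and $\sqrt{v_sv_t}$ is concave. The feasible set is still a box. The first-order conditions carry over because the prices are positive, and they identify the unique maximizer.

(b) Subdivide the path so that the sign of each $p_t-r_t$ and the set of active bounds are constant on each part. Then $\nu\,dp=0$, and
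$$d\pi=\big(b-2(a+e)p+er\big)dp+ep\,dr=-w'dp+ep\,dr=(w\,dr-w'dr')/\beta.$$
The first equality also holds where $p=r$, since there $dp=dr$ and $e$ cancels. Summing over the periods gives the claim. ∎

### Proof of Lemma 3

(a) Fix $r>0$. The right side of (3) is strictly increasing in $p$ and unbounded in both directions. Its only jump has height $\kappa r$, occurs at $p=r$, and is filled by the values of $e$. So $(r,w)$ determines $p$, $e$ and $z'$ continuously.

The type is found by comparing $w+\alpha b$ with the one-sided values of the right side at $p=r$, $p=L$ and $p=U$. With two choices of $e$ and three formulas for $\rho'(r)$, this involves $6+2+2$ affine functions. The signs of $r-L$ and $r-U$ decide which of them apply. Since $p-r'=\alpha(p-r)$, the same argument applies to $(r',w')$ through (4).

For a type with $p\ne r$, both states are affine in $(r,p)$, which ranges over a convex set. For a type with $p=r$, the same is true of $(r,er)$.

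(b) The reference price at the anchored end determines the state there, and by (a) it determines the orbit. Hence it gives the order of the family. All orbits that are anchored on the given line and have a given itinerary form a convex set. This reference price is injective on that set, so the set is a segment. The segment contains every member of the family whose reference price at the anchor lies in its range.

(c) Write the penalized profit of a period as a function of $(r,r')$. The terms $bp-ap^2-\rho(p)$ are concave in $r'-\alpha r$ and hence supermodular. The derivative of $p\,\eta(r-p)$ in $r'$ is $e(r-2p)/\beta$. This is nondecreasing in $r$ on each side of $r=r'$, and it jumps up by $\kappa r'/\beta$ there. So the total objective is continuous and supermodular in the reference prices. Its greatest maximizer over a box is therefore nondecreasing in the coordinate that is held fixed (Topkis 1998). We choose these maximizers.

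The profit is bounded on the box and a path with zero penalty exists, so the optimal penalties are uniformly bounded. As $\min_tM_t\to\infty$, the violations of the constraints thus tend to zero uniformly. This gives convergence of the values, and shows that the maximizers are eventually interior to the box.

Near a point with $p=r>0$, the profit of a period is the minimum of two smooth functions. At an interior maximizer there are therefore multipliers $e_t$ for which the gradient vanishes. For a given $e$, the derivatives of a period's penalized profit in $r$ and $r'$ are $w/\beta$ and $-w'/\beta$, with $w,w'$ given by (2). So each maximizer extends to an orbit. For $G$, its first state lies on the line $w=2\beta M_0(r-r_1)$. For $V$, its last state lies on the line $w=0$.

By (b), each itinerary occupies an interval of arguments. On that interval the orbit is affine in the argument, and so the value is quadratic. ∎

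### Proof of Lemma 4

Consider first an ordered family over $n$ periods that is anchored at both ends and has pairwise distinct itineraries. Cut the periods into two halves. The restriction to each half is ordered and anchored. By Lemma 3(b), the itinerary of each half changes fewer than $C(\lceil n/2\rceil)$ times along the family. Consecutive members differ in at least one half. Hence
$$\text{such a family has at most }2C(\lceil n/2\rceil)\text{ members.}\tag{5}$$

Now take an ordered family over $n+1$ periods, anchored at its left end. The other case is symmetric. Delete the last period and group the orbits by the remaining itinerary. There are at most $C(n)$ groups. By Lemma 3(b), the convex hull of each group is a segment of orbits with one itinerary. Since the groups are consecutive, every reference price path in one hull lies weakly below every path in a later hull.

Say that one of the twelve affine functions of the last period *cuts* a hull if it is nonconstant on the final states of the hull and vanishes at one of them. An uncut hull accounts for one itinerary of the original family, and a cut hull for at most nine.

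Fix one of these functions, and pick an orbit where it vanishes from each hull that it cuts. If its zero line is nonvertical, the chosen orbits satisfy the hypotheses of (5). If its zero line is vertical, it cuts at most two hulls, because their ranges of final reference prices are nondegenerate intervals with disjoint interiors. This proves the recurrence with the constant $K=8\cdot12\cdot2=192$.

To solve the recurrence, let
$$f(x)=\sum_{j\ge0}\frac{(Kx)^j}{j!\,2^{j(j-1)/2}}.$$
This function is increasing and convex for $x\ge0$, and $f'(x)=Kf(x/2)$. We have $C(1)\le9f(0)$. Since $\lceil n/2\rceil-1\le(n-1)/2$, induction gives
$$C(n+1)\le9\big(f(n-1)+f'(n-1)\big)\le9f(n).$$
Put $\lambda=\log T$ and $y=\log(\sqrt2KT/\lambda)$. From $1/j!\le\exp(\lambda)\lambda^{-j}$ we obtain
$$f(T)\le\exp(\lambda)\,2^{y^2/2}\sum_{j\ge0}2^{-(j-y)^2/2}\le5\exp(\lambda)\,2^{y^2/2}.$$
Taking logarithms gives the bound (1). ∎

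### Proof of Lemma 5

Let $I=[-\varepsilon,\varepsilon]\times\{0\}$, and define
$$\Psi_0(x,y)=(x,y-\varepsilon x),\qquad \Psi_j=\Psi_{j-1}^{-1}S_j\Psi_{j-1},\qquad S_j(x,y)=(x+\varphi_j(y),y).$$
Here $\varphi_j$ is a continuous piecewise linear zigzag. It vanishes outside a subinterval of $(0,\varepsilon)$ and has $2^j+1$ peaks of alternating sign. Its support and amplitude are chosen below.

Since $\varphi_j$ has $2^j+3$ corners, $S_j$ is a composition of that many bends with $c=0$. Their sizes are at most $\varepsilon$ if the amplitude is small. Also $\Psi_0^{-1}B_{0,d,s}\Psi_0=B_{\varepsilon,d,s}$. For $j\ge1$, it follows that $\Psi_j$ is a composition of $n_j$ admissible bends, since $n_1=5$ and $n_j=2n_{j-1}+2^j+3$.

We claim that $y$ changes sign at least $m_j=2^{j(j+1)/2}$ times along $\Psi_j(I)$. This is clear for $j=0$. Suppose it holds for $j-1$. Choose a closed horizontal strip just above the $x$-axis that contains no vertex or endpoint of $\Psi_{j-1}(I)$. If the strip is close enough to the axis, then $m_{j-1}$ disjoint straight pieces of this arc cross it completely. We support $\varphi_j$ in the range of heights of the strip.

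The map $\Psi_{j-1}$ is a homeomorphism of the plane. So each of these pieces has a thin convex open neighborhood $W$ that meets the image of the $x$-axis in a single straight chord. The preimage of each side of the chord in $W$ lies in one open half-plane. The two half-planes differ, because $\Psi_{j-1}^{-1}(W)$ is open and meets the axis.

Take the amplitude so small that $S_j$ keeps each piece in its neighborhood. The points of a piece at the heights of the peaks move alternately left and right. After applying $\Psi_{j-1}^{-1}$, they lie alternately above and below the axis. Each piece thus contributes $2^j$ sign changes, for a total of at least $2^jm_{j-1}=m_j$.

Finally, $y$ is monotone along a straight segment of an arc. So $\Psi_h(I)$ has at least $m_h$ maximal straight segments. ∎

### Proof of Proposition 2

We use the following rule for changing coordinates. Let $F$ be affine with determinant one, and suppose its linear part sends $(1,c)$ to $\lambda(1,m)$ with $\lambda>0$. Then $F$ divides signed vertical distance from the line $y=cx+d$ by $\lambda$. Hence
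$$FB_{c,d,s}F^{-1}\text{ is the bend of size }\lambda^2s\text{ along the image of that line.}\tag{6}$$

*Step 1: One period.* Suppose the price is interior, so that $\nu=0$. Put
$$m^\pm=2\alpha a+\eta^\pm,\qquad u^\pm=w-m^\pm r+\alpha b,\qquad\sigma^\pm=\frac{\beta}{2\alpha a+(1+\alpha)\eta^\pm},$$
and let $Z(r,w)=(r,\,w+\beta(2ar-b))$. By (3), $\beta(p-r)$ equals $\sigma^-u^-$ if $u^->0$, equals $\sigma^+u^+$ if $u^+<0$, and is zero otherwise. Substituting in (2) gives
$$z'=Z\Big(z+\sigma^-\max\{u^-,0\}(1,m^-)+\sigma^+\min\{u^+,0\}(1,m^+)\Big).\tag{7}$$

*Step 2: A pair of periods.* Take consecutive periods with data $(a,b)$ and $(\hat a,\hat b)$, where
$$2\alpha\hat a=2a+\kappa,\qquad\alpha\hat b=b.$$
Hats mark quantities of the second period. These equations give $\hat u^+\circ Z=u^-$. Near a point with $u^-=0$ and $r>0$, only the loss term of (7) acts in the first period, and only the gain term acts in the second. The pair therefore acts as
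$$z\mapsto\hat ZZ\Big(z+\big[\hat\sigma^+u^-+(\sigma^--\hat\sigma^+)\max\{u^-,0\}\big](1,m^-)\Big).$$
This is a bend of size $\sigma^--\hat\sigma^+$ along $u^-=0$, followed by an affine map of determinant one.

The denominators of $\hat\sigma^+$ and $\sigma^-$ differ by $2\beta a-\alpha\kappa$. So the size of the bend has a simple zero at
$$a^\circ=\frac{\alpha\kappa}{2\beta},\qquad\text{where}\quad\hat a^\circ=\frac{\kappa}{2\alpha\beta}\ge2\kappa.$$
At these values the pair is affine. It sends the direction $(1,m^-)$ to $(1,2\hat a^\circ+\eta^+)$, whose slope exceeds $\eta^-$.

*Step 3: A block.* A block consists of $k$ *markup periods* with $a=0$ and $p>r$, one *tuning period* with $a=\theta$ and $p=r$, and a pair as in Step 2.

Consider a direction with $dr\ge0$ and $du:=dw-\eta^-dr>0$. A markup period sends $(dr,du)$ to $(dr+\sigma_0du,\,du)$, where $\sigma_0=\beta/((1+\alpha)\eta^-)$. Fix $k$ with $1/(k\sigma_0)<2\alpha a^\circ$. After at least $k$ markups, the direction has $dr>0$ and slope below $2\alpha a^\circ+\eta^-$. The tuning period adds $2\beta\theta$ to the slope. So a unique $\theta^\circ>0$ makes the slope exactly $2\alpha a^\circ+\eta^-$. By Step 2, the direction leaves the block with $dr>0$ and $du>0$ again.

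Use $n_h\le4h2^h$ blocks, and lengthen the first run of markups so that the horizon is $T$. This is possible with $c_0=4(k+3)$. Starting from the direction $(0,1)$, we obtain base values for all the $a_t$.

*Step 4: A base orbit.* Let $r_1=1$ and let $\delta>0$ be small. Set $p_t=r_t+\delta$ in markup periods and $p_t=r_t$ otherwise. Set $e_t=\eta^--\delta$ in tuning periods, $e_t=\eta^+$ in the second period of each pair, and $e_t=\eta^-$ otherwise. With $w_{T+1}=0$ and $\nu_t=0$, the last two equations of (2) define all $w_t$ and $b_t$. In each pair $u^-=\hat u^+=0$, which gives $\alpha\hat b=b$.

As $\delta\to0$, all prices and reference prices tend to 1. In the limit,
$$b_t-a_t=a_t+e_t-w_{t+1},\qquad w_{t+1}\le(1-\alpha^{T-t})\eta^-<\eta^-.$$
So $b_t-a_t>0$ in the limit, where for $e_t=\eta^+$ we use $\hat a^\circ\ge2\kappa$. Choose a small interval $[L,U]$ around 1, and then fix a small $\delta$. The base prices are now interior, all $b_t$ are positive, and demand is positive along every feasible path.

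*Step 5: Inserting the bends.* Let $B_1,\dots,B_{n_h}$ be given by Lemma 5, in order of application. For the moment, let each markup period, tuning period and pair act on the whole plane by the formula that is valid near the base orbit. Put $F_0(x,y)=(1-y,\,w_1^\circ+x)$, where $w_1^\circ$ is the base value of $w_1$. We choose the data of successive blocks so that
$$(\text{first }i\text{ blocks})\circ F_0=F_i\,B_i\cdots B_1,\tag{8}$$
with $F_i$ affine of determinant one.

Suppose $F_{i-1}$ is known and $B_i=B_{c,d,s}$. Let $F$ be $F_{i-1}$ followed by the markup and tuning periods of block $i$, which keep their base values of $b_t$. The linear part of $F$ sends $(1,c)$ to $\lambda(1,m)$. Here $\lambda>0$ does not depend on $\theta$, and $m$ increases in $\theta$ at rate $2\beta$. Make three choices in turn:

1. Choose $a$ near $a^\circ$ so that $\sigma^--\hat\sigma^+=\lambda^2s$.
2. Choose $\theta$ so that $m=2\alpha a+\eta^-$.
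3. Choose $b$ so that $F$ maps the line $y=cx+d$ onto $u^-=0$.

By (6) and Step 2, equation (8) holds for $i$.

By induction on $i$, these choices are defined and continuous for bend parameters near zero. At zero they return the base data. The number of blocks does not depend on $\varepsilon$. So as $\varepsilon\to0$, the data tend to the base data, and all trajectories from $F_0([-\varepsilon,\varepsilon]\times\{0\})$ tend to the base orbit. For small $\varepsilon$ these trajectories are true orbits with $r_1=1$, and they satisfy the hypotheses of Lemma 2(a). The data are admissible and demand remains positive.

The final states form an affine image of the arc in Lemma 5. The linear parts of the bends tend to the identity, so by Step 3 every segment of this image has $dr>0$. The image is thus the graph of a function $w_{T+1}(q)$. By Lemma 2(a), each orbit is optimal for its own terminal reference price $q$. By Lemma 2(b), $G'(q)=-w_{T+1}(q)/\beta$. Every corner of the arc is therefore a breakpoint of $G$. ∎

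### Proof of Proposition 3

We run time backward and use different blocks. Put $a^*=(1+\alpha)\eta^-/(2\alpha)$ and $\tau(a)=\beta/(2(a+a^*))$.

A *kink period* has an interior price $p=r$ and $\eta^+<e<\eta^-$. It acts backward as $Z^{-1}$, which preserves $r$ and lowers slopes by $2\beta a$.

A *bound period* has $p>r$, with $p$ at or near one price bound $\bar p$. Define
$$u=w'+b+\eta^-(r'-\beta\bar p)/\alpha-2(a+\eta^-)\bar p.$$
Equation (4) reads $u=2(a+a^*)(p-\bar p)+\nu$. So $\beta(p-\bar p)$ equals $\tau(a)\max\{u,0\}$ at a lower bound and $\tau(a)\min\{u,0\}$ at an upper bound. By (2),
$$z=Y\big(z'-\beta(p-\bar p)(1,-\eta^-/\alpha)\big),\qquad Y(r',w')=\Big(\frac{r'-\beta\bar p}{\alpha},\ \alpha w'+\beta\eta^-\bar p\Big).$$
The line $u=0$ has direction $(1,-\eta^-/\alpha)$. The map $Y$ has determinant one and sends this direction to $\alpha^{-1}(1,-\alpha\eta^-)$. A kink period with $a=a^*$ then restores the slope $-\eta^-/\alpha$.

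A block has six periods. In backward order, with their sensitivities, they are
$$\text{kink }(\theta),\ \ \text{lower bound }(a),\ \ \text{kink }(a^*),\ \ \text{upper bound }(a^*),\ \ \text{kink }(a^*),\ \ \text{upper bound }(a^*).$$
Choose $b_t$ in the two upper bound periods so that their lines $u=0$ are the successive images of the line of the lower bound period. By the scaling in (6), the three shears combine, in the coordinates of the first, to the displacement
$$-\big[\tau(a)\max\{u,0\}+(\alpha^2+\alpha^4)\tau(a^*)\min\{u,0\}\big](1,-\eta^-/\alpha).$$
The last five periods of the block thus act as a bend of size $(\alpha^2+\alpha^4)\tau(a^*)-\tau(a)$, followed by an affine map of determinant one. This size has a simple zero at
$$a^\circ=\Big(\frac{2}{\alpha^2+\alpha^4}-1\Big)a^*>0.$$

The instance consists of the following periods, again in backward order:

1. Two kink periods with $a=\alpha\eta^-/(4\beta)$. They turn slope $0$ into $-\alpha\eta^-$.
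2. A sequence of $n_h$ blocks, with base values $\theta^\circ=a^*$ and $a^\circ$.
3. Enough kink periods with $a=a^*$ to fill the horizon, which is possible since $6n_h+3\le27h2^h$.
4. Period 1, with $a=a^*$ and an interior price $p>r$.

The image of the direction $(1,0)$ reaches period 1 with $dr'>0$ and slope $m\le0$. It leaves with $dr=\alpha^{-1}\big(1-\tau(a^*)(m+\eta^-/\alpha)\big)dr'$. This is positive, because $\tau(a^*)\eta^-/\alpha=\beta/(2(1+\alpha))<1$.

Define a base orbit with $r_1=1$, $w_{T+1}=0$ and $\nu_t=0$. Use $p=r$ and $e=\eta^--\delta$ in kink periods, and $p=r+\delta$ otherwise. In a bound period, let $\bar p$ be the base price. Let all other price bounds be slack. As in Step 4 above, (2) defines the $b_t$, and they are positive for small $\delta$.

Now repeat Step 5 with $F_0(x,y)=(r_{T+1}^\circ+x,\,y)$ followed by the two initial kink periods. In each block, $a$ sets the size of the bend, $\theta$ aligns its direction, and $b_t$ in the lower bound period sets its position. The same continuity argument yields orbits with $w_{T+1}=0$. Their initial states form the graph of a function $w_1(r)$ with at least $2^{h(h+1)/2}$ linear pieces.

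By Lemma 2, these orbits are uniquely optimal and $V'=w_1/\beta$. By (3), $p_1$ is an affine function of $(r,w_1)$ with a nonzero coefficient on $w_1$. It therefore has the same number of pieces.

For $(\alpha,\eta^+,\eta^-)=(4/5,7,8)$, the base sensitivities are $8$, $a^*=9$ and $a^\circ\approx8.15$. Hence $2a_t-2\alpha a_{t+1}\ge1.6>1=\kappa$. This strict inequality persists for small $\varepsilon$. ∎

### Proof of Proposition 4

Adding the same positive constant to every $a_t$ preserves Assumption 1, so we may use the setting of Section 3.2. By Lemmas 1 and 3(c), it suffices to bound the number of type changes in each period along the optimal family. We choose $M_0,M_1,\dots$ successively, each as large as needed.

Let $\Delta$ denote the difference between a later and an earlier member of the family. We claim that, for $t\le T$,
$$\Delta r_t>0,\qquad(2\alpha a_t+\eta^-)\Delta r_t\le\Delta w_t\le S_t\Delta r_t,\tag{9}$$
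where $S_t$ depends only on the instance and on $M_0,\dots,M_{t-1}$. For $t=1$ this holds when $M_0$ is large.

Assume (9) for $t$, and move along the segment joining the two states. It splits into finitely many parts of constant type. Let $\tilde a\ge a$ equal $a$ where the penalty is inactive and $a+M_t$ where it is active. Where $p\ne r$, equation (3) gives
$$dp=\frac{dw+\alpha e\,dr}{2\alpha\tilde a+(1+\alpha)e}\ge0.$$
Using $\alpha\,dw'=dw-\beta e\,dp$, we obtain
$$\begin{aligned}\alpha\big[dw'-(2a+e)dr'\big]&=dw-\alpha^2(2a+e)dr-\beta\big(2\alpha a+(1+\alpha)e\big)dp\\&\ge\alpha\big[dw-(2\alpha a+e)dr\big]\ge0.\end{aligned}\tag{10}$$
Where $p=r$, we have $dp=dr=dr'$ and $dw'=dw+2\beta\tilde a\,dr\ge(2a+\eta^-)dr'$.

In both cases $dr'\ge\alpha\,dr$ and $dw'\ge(2a_t+\eta^+)dr'$. For $t<T$, Assumption 1 gives $2a_t+\eta^+\ge2\alpha a_{t+1}+\eta^-$. Moreover, $dw'/dr$ is bounded in terms of $S_t$ and $M_t$. This proves (9), and also shows that every $p_t$ is nondecreasing along the family.

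The position of $p_t$ relative to $[L_t,U_t]$ therefore changes at most twice. For the sign of $p_t-r_t$, put
$$g^\pm=w_t+\alpha b_t-(2\alpha a_t+\eta^\pm)r_t-\alpha\rho_t'(r_t).$$
By (3), $p_t>r_t$ exactly when $g^->0$, and $p_t<r_t$ exactly when $g^+<0$.

Take $2\alpha M_t>S_t$, and join the states of any finite subfamily in order by segments. By (9), each $g^\pm$ is decreasing while $r_t\le L_t$, nondecreasing while $L_t\le r_t\le U_t$, and decreasing while $r_t\ge U_t$. So each of the two conditions changes at most three times. This gives at most eight type changes per period, and $n(G)\le8T$.

If the bounds are time-invariant and $L<r_1<U$, then all feasible reference prices lie in a compact subset of $(L,U)$. For large penalties, the optimal reference prices also lie in $(L,U)$. Each condition then changes at most once, and $n(G)\le4T$.

For the lower bound, take $a_t=\kappa/(2\beta)$, $b_t=b$, $[L,U]=[0,1]$ and $r_1=1/2$. As $b\to\infty$,
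$$\frac{G(q)}b\to\max\Big\{\sum_tp_t:\ \beta\sum_t\alpha^{T-t}p_t=q-\alpha^Tr_1,\ p\in[0,1]^T\Big\}.$$
This continuous knapsack function has $T$ distinct slopes. By Lemma 1, $n(G)\ge T-1$ for some $b$. ∎

### Proof of Proposition 5

(a) When $\kappa=0$, the sign of $p-r$ can be dropped from the type, and Lemma 3 holds with the same proof. The calculation (10) remains valid with $a$ replaced by $0$, because $\tilde a\ge0$. So the inequalities $\Delta r_t>0$ and $\Delta w_t\ge\eta^-\Delta r_t$ propagate without Assumption 1. Every $p_t$ is again nondecreasing, which gives $n(G)\le2T$. The knapsack example gives the lower bound.

(b) For the upper bound, partition the price box according to the signs of all $p_t-r_t$ and the set of active bounds. This gives at most $9^T$ relatively open faces, and the profit is quadratic on the closure of each.

For a given $q$, choose a maximizer whose face has an intersection of least dimension with $\{r_{T+1}=q\}$. The Hessian is negative definite on this intersection. Otherwise one could move at constant profit to an intersection of lower dimension. The maximizer is thus the unique stationary point on the affine hull of the intersection. That point is affine in $q$, and it belongs to the face for an interval of $q$. Hence $G$ is the upper envelope of at most $9^T$ quadratics defined on intervals, and $n(G)=O(81^T)$.

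For the lower bound, we show that two extra periods can double $n(G)$. Let $G$ have domain $[q_0,q_0+\delta]$ with $\delta>0$. It is Lipschitz, because parallel sections of a box vary in a Lipschitz manner.

Append a period with $L=U=P$, where $P>q_0+\delta$ is large. Put $R=\alpha q_0+\beta P$. The new value function has domain $J=[R,R+\alpha\delta]$ and equals
$$H(r)+\eta^-Pr/\alpha+\text{constant},\qquad H(r)=G\big((r-\beta P)/\alpha\big).$$
The Lipschitz constant of $H$ does not depend on $P$.

Append another period with $a=0$, price bounds $R\pm d$ where $d=\delta/\beta$, and
$$b=\beta\eta^-P/\alpha^2+(\eta^++\eta^-)R/(2\alpha).$$
If $q\in\alpha J+\beta(R+d)$, then every feasible $(r,p)$ with $\alpha r+\beta p=q$ has $p\ge R+(1+\alpha)\delta>r$. If $q\in\alpha J+\beta(R-d)$, then every such pair has $p\le R-(1+\alpha)\delta<r$.

With $q$ fixed, the derivative of total profit in $p$ is, almost everywhere,
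$$b+e(r-2p)-\frac\beta\alpha\Big(ep+\frac{\eta^-P}{\alpha}+H'(r)\Big)=\frac R\alpha\Big(\frac{\eta^++\eta^-}2-e\Big)+O(1)$$
as $P\to\infty$. For large $P$ it is positive in the first case, where $e=\eta^-$, and negative in the second, where $e=\eta^+$. So the optimal prices are $R+d$ and $R-d$, respectively. On each of these two disjoint intervals of $q$, the value function is an affine reparametrization of $G$ plus an affine function. The number of breakpoints has at least doubled.

Start from $T=1$ and $L_1<r_1<U_1$, which gives one breakpoint, and iterate. For even $T$, finish with a fixed-price period as above, which preserves the count. ∎
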